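# Sign-Rank vs. Multiparty Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatami, Hosseini and Lovett showed that a two-player function of sign-rank 3 can have exponentially small discrepancy. We prove that this remains true when rectangles are replaced by the cylinder intersections of the $k$-player number-on-the-forehead model, and we determine the extremal value. For all $2\le k\le 2^n$, the least discrepancy of a function of sign-rank at most 3 on $k$ inputs of $n$ bits is $\Theta((k/2^n)^{1/4})$.

It follows that for every number of players there is a function with unbounded-error communication complexity $O(1)$ and weakly unbounded-error communication complexity $\Omega(n)$. For three or more players, the best previous separation was $O(\log n)$ versus $\Omega(n/4^k)$. Our optimal construction is probabilistic. We also give an explicit function that achieves $O(1)$ versus $\Omega(n/2^k)$.

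The main tool is a lifting theorem. It turns any sign matrix into a $k$-player function with the same discrepancy, up to an absolute constant.

## 1 Introduction

Let $f:\mathcal X_1\times\dots\times\mathcal X_k\to\{-1,1\}$. A *cylinder in direction $i$* is a $\{0,1\}$-valued function on this domain that does not depend on $x_i$. An *$\ell$-cylinder intersection* is a product of at most $\ell$ cylinders. Define

$$\mathrm{Disc}_\ell(f):=\min_\nu\max_\chi\left|\mathbb E_{\mathbf x\sim\nu}[f(\mathbf x)\chi(\mathbf x)]\right|,\tag{1.1}$$

where $\nu$ ranges over probability distributions and $\chi$ over $\ell$-cylinder intersections. The quantity $\mathrm{Disc}_k(f)$ is the *multiparty discrepancy*, which goes back to Babai, Nisan and Szegedy [4]. For a sign matrix $A$, that is, for $k=2$, it is the usual discrepancy $\mathrm{Disc}(A)$ with respect to rectangles.

The *sign-rank* of $f$ is the least $d$ for which one can write

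$$f(x_1,\dots,x_k)=\operatorname{sign}\langle\alpha(x_1,\dots,x_{k-1}),\beta(x_k)\rangle,$$

where $\alpha,\beta$ take values in $\mathbb R^d$ and no inner product is zero. This is the ordinary sign-rank of the matrix with rows $(x_1,\dots,x_{k-1})$ and columns $x_k$.

**Problem 1.1.** How small can the multiparty discrepancy of a function of constant sign-rank be? Must the exponent deteriorate as $k$ grows?

The following bounds are known.

- For $k=2$, Hatami, Hosseini and Lovett [7] found a function on $n$-bit inputs with sign-rank 3 and discrepancy $O(n2^{-n/8})$.
- Ahmed, Cheung, Hatami and Sareen [1] improved this to $O(n^{3/2}2^{-n/6})$. They also proved the lower bound $\Omega(2^{-n/4}/n)$ for all matrices of points and half-planes.
- For $k\ge3$, Sherstov [17] constructed a function with sign-rank at most $n+1$ and discrepancy $2^{-\Omega(n/4^k)}$.

A third player can destroy a two-player example. Take the function $\operatorname{sign}(uv-z-w-\frac12)$, which is essentially the one in [1], and put $x_1=u$, $x_2=z$, $x_3=(v,w)$. The player who misses $x_2$ knows $uv-w$, and the player who misses $x_1$ knows $z$. They only have to solve Greater-Than, whose discrepancy is large.

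Nevertheless, sign-rank 3 suffices, and the exponent does not deteriorate.

**Theorem 1.2 (Main Theorem).** *Let $2\le k\le2^n$. There is a function $f:(\{0,1\}^n)^k\to\{-1,1\}$ of sign-rank at most 3 with*

$$\mathrm{Disc}_k(f)=O\big(k^{1/4}\,2^{-n/4}\big).$$

*Conversely, every function of sign-rank at most 3 on this domain has $\mathrm{Disc}_k(f)=\Omega(k^{1/4}2^{-n/4})$. Both implied constants are absolute.*

The case $k=2$ builds on [1, 7] and is the base of our construction. Our main contribution is the passage to arbitrary $k$. The number 3 cannot be lowered, since sign-rank 2 forces $\mathrm{Disc}_k(f)\ge n^{-O(1)}$ (Section 3).

The function in Theorem 1.2 is obtained by a random choice. For an explicit function we lose the factor $2^k$ in the exponent that is familiar from [4].

**Theorem 1.3.** *For $k\ge3$ and $n\ge2^k$, there is a function $f:(\{0,1\}^n)^k\to\{-1,1\}$, computable in polynomial time, with sign-rank at most 3 and $\mathrm{Disc}_k(f)=O(2^{-n/2^{k+1}})$.*

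### 1.1 Connections to communication complexity

In the number-on-the-forehead model, player $i$ sees every input except $x_i$. The players write bits on a common board, and the transcript determines the output. Let $R_\epsilon(f)$ be the least cost of a private-coin protocol with error at most $\epsilon$ on every input. The *unbounded-error* and *weakly unbounded-error* complexities are

$$\mathrm{UPP}_k(f)=\inf_{\epsilon<1/2}R_\epsilon(f),\qquad \mathrm{PP}_k(f)=\inf_{\epsilon<1/2}\Big\{R_\epsilon(f)+\log\frac1{1-2\epsilon}\Big\}.$$

Both are at most $n+1$.

**Corollary 1.4.** *For all $n,k\ge2$ there is a function $f:(\{0,1\}^n)^k\to\{-1,1\}$ with*

$$\mathrm{UPP}_k(f)=O(1)\qquad\text{and}\qquad\mathrm{PP}_k(f)\ge\frac{n-\log n}{4}-O(1).$$

*The explicit function of Theorem 1.3 has $\mathrm{UPP}_k(f)=O(1)$ and $\mathrm{PP}_k(f)\ge n/2^{k+1}-O(1)$. The constants do not depend on $k$.*

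The first statement puts no upper bound on $k$. The corresponding classes of problems with polylogarithmic complexity therefore differ for every number of players $k=k(n)$. To our knowledge, they had not been separated for any $k\ge\frac12\log n$, even non-explicitly. The second statement extends the range of explicit separations from $(\frac12-\eta)\log n$ players to $(1-\eta)\log n$ players, for any fixed $\eta>0$.

### 1.2 Implications regarding higher sign-rank

Let $A$ be a sign matrix on $\mathcal A\times\mathcal B$, and let $g:[N]^{k-1}\to\mathcal A$. Define a $k$-player function by

$$(A\circ g)(x_1,\dots,x_{k-1},b)=A\big(g(x_1,\dots,x_{k-1}),b\big).$$

Its sign-rank is at most that of $A$.

**Theorem 1.5 (Lifting).** *Let $k,\ell\ge2$ and $N\ge\ell|\mathcal B|$. For every sign matrix $A$ on $\mathcal A\times\mathcal B$ there is a map $g:[N]^{k-1}\to\mathcal A$ with*

$$\mathrm{Disc}(A)\le\mathrm{Disc}_\ell(A\circ g)\le C\,\mathrm{Disc}(A),$$

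*where $C$ is an absolute constant.*

Together with a converse proved in Section 3, this reduces Problem 1.1 to two players at every sign-rank. Let $\Delta_d(M)$ be the least discrepancy of a sign matrix with $M$ columns and sign-rank at most $d$.

**Corollary 1.6.** *For all $d\ge1$ and $2\le k\le N$, the least value of $\mathrm{Disc}_k(f)$ over functions $f:[N]^k\to\{-1,1\}$ of sign-rank at most $d$ is $\Theta(\Delta_d(\lfloor N/k\rfloor))$, with absolute constants.*

### 1.3 Related work

Multiparty separations of UPP from PP were studied by Chattopadhyay and Mande [6] and by Sherstov [16]. These papers give explicit gaps of $O(\log n)$ versus $\Omega(\sqrt n/4^k)$, and Sherstov [17] later reached $O(\log n)$ versus $\Omega(n/4^k)$ explicitly. His function has the additional property of being the sign of a tensor of rank at most $n+1$. Our results concern matrix sign-rank, and we make no claim about tensor rank.

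Several of our ingredients have earlier sources.

- Beame, David, Pitassi and Woelfel [5] used a counting argument, with a random function of $k-1$ inputs and one short input, to separate deterministic from randomized communication for many players.
- Yang and Zhang [19] composed two-player problems with gadgets to study simultaneous and one-way multiparty protocols.
- Estimating cut norms from a sample appears in [2], and the median of means is a standard estimator (see [3]).
- Our base matrix is a variant of the one in [1]. Its analysis follows the Fourier approach of [1, 7], with the large sieve supplying the exponential sum estimate.
- The use of packing bounds for half-spaces in Section 3 follows Matoušek [11] and Muthukrishnan and Nikolov [13].

### 1.4 Proof overview

We prove the upper bound of Theorem 1.2 in the following form, which allows arbitrarily many players.

**Theorem 1.7 (Main result; technical version).** *Let $k\ge2$ and $2\le\ell\le N$. There is a function $f:[N]^k\to\{-1,1\}$ of sign-rank at most 3 with $\mathrm{Disc}_\ell(f)=O((\ell/N)^{1/4})$.*

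**Step 1: a spectral witness.** We certify small discrepancy by a real matrix $\psi$ that agrees in sign with $A$, has small operator norm, and has rows of controlled $L^2$ norm. For half-planes we write down such a matrix. For a general $A$ we obtain one from Grothendieck's theorem.

**Step 2: hiding the row.** We choose $g$ at random. The last player knows the row $g(x)$ but not the column. For each $x$, the other players jointly select a set of columns, and we must show that this set rarely correlates with row $g(x)$ of $\psi$.

A direct union bound over their strategies is too wasteful for Theorem 1.5. However, a correlation of size $\lambda$ can be detected from a sample of columns whose size is roughly proportional to $\lambda^{-2}$. At level $\lambda$ we therefore count only the restrictions of strategies to this sample. The resulting tail bound is integrable in $\lambda$, so only a constant factor is lost.

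**Paper organization.** Section 2 collects notation and cited results. Section 3 proves the lower bounds on discrepancy. Section 4 proves Theorems 1.5 and 1.7 and their consequences. Section 5 proves Theorem 1.3.

## 2 Preliminaries

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. We put $[N]=\{1,\dots,N\}$ and $e(\theta)=e^{2\pi i\theta}$, and $\log$ has base 2. Random variables are set in bold.

**Discrepancy.** Transposing a matrix changes neither its discrepancy nor its sign-rank. Enlarging $\mathcal X_k$ by repeating columns preserves the sign-rank. It does not increase $\mathrm{Disc}_\ell$, since the old distribution can still be used.

**Matrix norms.** For a sign matrix $A$, the factorization norm satisfies

$$\gamma_2(A)=\max_{p,q}\Big\|\big(\sqrt{p(a)q(b)}\,A(a,b)\big)_{a,b}\Big\|_{\mathrm{tr}},\qquad \mathrm{Disc}(A)\ge\frac1{8\gamma_2(A)}.\tag{2.1}$$

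Here $p,q$ range over distributions on the rows and columns, and $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values. See [9] for the identity and [10] for the inequality.

For a real matrix $\Psi$, let $\|\Psi\|_{\infty\to1}$ be the maximum of $\phi^{T}\Psi\phi'$ over sign vectors $\phi,\phi'$. Grothendieck's theorem, in its factorization form [15, Section 2], gives distributions $p,q$ such that

$$|\phi^T\Psi\phi'|\le2\,\|\Psi\|_{\infty\to1}\,\|\phi\|_{L^2(p)}\|\phi'\|_{L^2(q)}\quad\text{for all real }\phi,\phi'.\tag{2.2}$$

**Packing.** Suppose the rows of a sign matrix have VC dimension at most 2. Let $q$ be a distribution on the columns and let $0<\delta\le1$. Haussler's theorem [8] gives a set of $O(\delta^{-2})$ rows such that every row differs from one of them on a set of $q$-measure at most $\delta$.

**Fourier analysis.** For finitely supported $h:\mathbb Z\to\mathbb R$, put $\widehat h(\theta)=\sum_jh(j)e(-j\theta)$. The large sieve inequality [12] states that if $\xi_1,\dots,\xi_r$ are at mutual distance at least $\delta$ modulo 1, then for all complex $c_1,\dots,c_m$,

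$$\sum_{j=1}^r\Big|\sum_{u=1}^mc_u\,e(u\xi_j)\Big|^2\le(m+\delta^{-1})\sum_{u=1}^m|c_u|^2.\tag{2.3}$$

**Cylinder intersections.** Let $F$ be a $\{-1,1\}$-valued function of $r\ge2$ independent uniform variables, and let $\chi$ be a cylinder intersection. The iterated Cauchy–Schwarz inequality of [4] is

$$|\mathbb E[F\chi]|^{2^{r-1}}\le\mathbb E_{\mathbf x_2^0,\mathbf x_2^1,\dots,\mathbf x_r^0,\mathbf x_r^1}\Big|\mathbb E_{\mathbf x_1}\prod_{\omega_2,\dots,\omega_r\in\{0,1\}}F(\mathbf x_1,\mathbf x_2^{\omega_2},\dots,\mathbf x_r^{\omega_r})\Big|.\tag{2.4}$$

## 3 Lower bounds for small sign-rank

We first show that $k$ players can effectively shrink one input set by a factor of $k$.

**Lemma 3.1.** *Let $2\le k\le N$. Every $f:[N]^k\to\{-1,1\}$ of sign-rank at most $d$ satisfies*

$$\mathrm{Disc}_k(f)\ge\frac{\Delta_d(\lfloor N/k\rfloor)}{8e}.$$

*Proof.* Put $M=\lfloor N/k\rfloor$, $\gamma=\Delta_d(M)$ and $\rho=M/N\in[\frac1{2k},\frac1k]$. Fix a distribution $\nu$. For $M$-element sets $S_1,\dots,S_{k-1}\subseteq[N]$, define the disjoint sets

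$$Q_i=\{x: x_i\in S_i,\text{ and }x_j\notin S_j\text{ for all }j\in[k-1]\setminus\{i\}\},\qquad i\in[k-1].$$

If the $S_i$ are uniform and independent, a given $x$ lies in $\bigcup_iQ_i$ with probability

$$(k-1)\rho(1-\rho)^{k-2}\ge\frac1{4e}.$$

So we can fix the $S_i$ with $\nu(\bigcup_iQ_i)\ge1/(4e)$.

Split $Q_i$ into slices $Q_{i,w}$ according to the value of $w=(x_j)_{j\ne i,k}$. Each slice is a copy of $S_i\times[N]$, on which $f$ is a matrix with $M$ rows and sign-rank at most $d$. The slice therefore contains a rectangle $U_{i,w}\times W_{i,w}$ over which the sum of $\nu f$ has absolute value at least $\gamma\,\nu(Q_{i,w})$.

Keep either the rectangles with positive sum or those with negative sum, whichever contribute more. For the others, reset $U_{i,w}=\emptyset$. The union $E$ of the retained rectangles satisfies $|\mathbb E_\nu[f1_E]|\ge\gamma/(8e)$.

It remains to write $1_E$ as a product of $k$ cylinders.

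- Let $\chi_k(x)=1$ exactly when $x$ lies in some slice $Q_{i,w}$ and $x_i\in U_{i,w}$. This does not depend on $x_k$.
- For $i<k$, let $\chi_i(x)=0$ exactly when $x_j\notin S_j$ for all $j\in[k-1]\setminus\{i\}$ and $x_k\notin W_{i,w}$, where $w=(x_j)_{j\neq i,k}$. This does not depend on $x_i$.

Outside $\bigcup_iQ_i$ we have $\chi_k=0$. On $Q_i$ we have $\chi_j=1$ for every $j\ne i,k$, because $x_i\in S_i$, and we have $\chi_i\chi_k=1_E$. Hence $\chi_1\cdots\chi_k=1_E$. $\square$

By [7, Section 3], matrices of sign-rank at most 2 reduce to Greater-Than, so $\Delta_2(M)\ge(\log 2M)^{-O(1)}$. With Lemma 3.1, this proves the claim about sign-rank 2 in the introduction. The next lemma, again with Lemma 3.1, proves the lower bound of Theorem 1.2.

**Lemma 3.2.** $\Delta_3(M)\gtrsim M^{-1/4}$.

*Proof.* By transposition, consider a matrix $A(a,b)=\operatorname{sign}\langle\alpha(a),\beta(b)\rangle$ with $M$ rows, where $\alpha(a),\beta(b)\in\mathbb R^3$. By (2.1), it suffices to show $\gamma_2(A)\lesssim M^{1/4}$.

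Negating rows preserves $\gamma_2$. After a small perturbation and a rescaling, we may thus assume that the last coordinate of every $\alpha(a)$ is 1. The rows are now points in the plane, and each nonconstant column records their side of a line. Three lines create at most seven regions, so the rows have VC dimension at most 2.

Fix $p,q$, and let $s_1\ge s_2\ge\cdots$ be the singular values of the weighted matrix in (2.1). Their squares sum to 1. Replace each row of $A$ by its approximant from Haussler's theorem. The weighted matrix then has rank $O(\delta^{-2})$, and the squared Frobenius norm of the change is at most $4\delta$. It follows that

$$r\,s_{2r}^2\le\sum_{j>r}s_j^2\lesssim r^{-1/2}\qquad\text{for all }r\ge1.$$

Thus $s_j\lesssim j^{-3/4}$. At most $M$ singular values are nonzero, so their sum is $O(M^{1/4})$. $\square$

## 4 Sign-rank 3 vs. multiparty discrepancy

Let $A$ be a sign matrix on $\mathcal A\times\mathcal B$. A *$(\sigma,V)$-witness* for $A$ consists of distributions $p$ on $\mathcal A$ and $q$ on $\mathcal B$ and a function $\psi:\mathcal A\times\mathcal B\to\mathbb R$ with the following properties, where $\mathbf a\sim p$ and $\mathbf b\sim q$ are independent.

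- **(W1)** $A(a,b)\psi(a,b)\ge0$ for all $a,b$, and $\mathbb E|\psi(\mathbf a,\mathbf b)|=1$.
- **(W2)** $\mathbb E_{\mathbf a}\big(\mathbb E_{\mathbf b}\,\psi(\mathbf a,\mathbf b)\phi(\mathbf b)\big)^2\le\sigma^2\,\mathbb E\,\phi(\mathbf b)^2$ for all $\phi:\mathcal B\to\mathbb R$.
- **(W3)** $\mathbb E_{\mathbf b}\,\psi(a,\mathbf b)^2\le V$ for all $a\in\mathcal A$.

The upper bounds rest on three lemmas, which are proved in Sections 4.1–4.3.

**Lemma 4.1.** *Suppose $A$ has a $(\sigma,V)$-witness, and let $k,\ell,N\ge2$. Then some $g:[N]^{k-1}\to\mathcal A$ satisfies*

$$\mathrm{Disc}_\ell(A\circ g)\lesssim\sigma+\sqrt{\ell V/N}.$$

**Lemma 4.2.** *Every sign matrix $A$ has a $(\sigma,|\mathcal B|\sigma^2)$-witness with $\sigma\le12\,\mathrm{Disc}(A)$.*

For $m\ge1$, let $\mathcal A_m=[m]\times[m^2]$ and $\mathcal B_m=[m]\times\{1-2m^2,\dots,2m^2\}$. Define a matrix on $\mathcal A_m\times\mathcal B_m$ by

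$$P_m\big((u,z),(v,w)\big)=\operatorname{sign}\big(uv-z-w-\tfrac12\big).$$

The argument is the inner product of $(u,z+\frac12,1)$ and $(v,-1,-w)$, so $P_m$ has sign-rank at most 3.

**Lemma 4.3.** *The matrix $P_m$ has a $(28m^{-1/2},2m)$-witness in which $p$ and $q$ are uniform and $\mathbb E_{\mathbf b}|\psi(a,\mathbf b)|=1$ for every $a$.*

*Proof of Theorem 1.5.* Apply Lemma 4.1 to the witness from Lemma 4.2. Since $\ell V/N\le\sigma^2$, this gives the upper bound.

For the lower bound, push any distribution forward under $(x,b)\mapsto(g(x),b)$. Some rectangle $S\times T$ has correlation at least $\mathrm{Disc}(A)$ with $A$ under the image distribution. Its pullback $1_S(g(x))1_T(b)$ is a product of cylinders in directions $k$ and 1. $\square$

*Proof of Theorem 1.7.* We first claim that $\Delta_3(M)\lesssim M^{-1/4}$. This is trivial for $M=1$. For $M\ge2$, put $m=\lceil\sqrt M\rceil$, and apply Lemma 4.1 to $P_m$ with the parameters $(k,\ell,N)$ set to $(2,2,M)$. We obtain a matrix with $M$ rows, sign-rank at most 3, and discrepancy

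$$\lesssim m^{-1/2}+\sqrt{m/M}\lesssim M^{-1/4}.$$

Its transpose proves the claim.

Now take $M=\lfloor N/\ell\rfloor\ge N/(2\ell)$ and apply Theorem 1.5 to a matrix attaining $\Delta_3(M)$. Repeat columns until the last input set has size $N$. $\square$

Taking $\ell=k$ and $N=2^n$ completes the proof of Theorem 1.2. The last step of the proof works equally for a matrix attaining $\Delta_d(\lfloor N/k\rfloor)$. Together with Lemma 3.1, this proves Corollary 1.6.

*Proof of Corollary 1.4.* Suppose $f$ has sign-rank at most 3. Player $k$ sees the row and player 1 sees the column. They can run the two-player protocol of Paturi and Simon [14], which costs $\log d+O(1)$ for sign-rank $d$. Hence $\mathrm{UPP}_k(f)=O(1)$.

A deterministic protocol of cost $c$ partitions the inputs into at most $2^c$ sets, on each of which the output is constant. Each set is a $\min(c,k)$-cylinder intersection. By averaging over the coins, a randomized protocol of cost $c$ and error $\epsilon$ satisfies

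$$1-2\epsilon\le2^c\,\mathrm{Disc}_{\min(c,k)}(f).$$

For the first statement, take $f$ from Theorem 1.7 with $N=2^n$ and $\ell=n$. Either $c>n$, or

$$c+\log\frac1{1-2\epsilon}\ge\frac{n-\log n}4-O(1).$$

For the second statement, use the bound of Theorem 1.3 instead. $\square$

### 4.1 Hiding the row with a random map

*Proof of Lemma 4.1.* Put $\Omega=[N]^{k-1}$ and $\varepsilon=(\sigma^2+\ell V/N)^{1/2}$. Let $\mathbf x$ be uniform on $\Omega$. Let $\mathcal C$ be the family of $\ell$-cylinder intersections on $\Omega\times\mathcal B$ that use only the directions $1,\dots,k-1$. For $\chi\in\mathcal C$, define

$$H_\chi(x,a)=\mathbb E_{\mathbf b}\,\psi(a,\mathbf b)\chi(x,\mathbf b).$$

By (W3) and (W2), for all $\chi,x,a$ and $\lambda>0$,

$$|H_\chi(x,a)|\le\sqrt V,\qquad\Pr_{\mathbf a}\big[|H_\chi(x,\mathbf a)|>\lambda\big]\le\sigma^2/\lambda^2.\tag{4.1}$$

For $g:\Omega\to\mathcal A$, put

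$$\Phi(g)=\max_{\chi\in\mathcal C}\mathbb E_{\mathbf x}|H_\chi(\mathbf x,g(\mathbf x))|,\qquad Z(g)=\mathbb E_{\mathbf x,\mathbf b}|\psi(g(\mathbf x),\mathbf b)|.$$

When $Z(g)>0$, consider the distribution

$$\nu(x,b)=\frac{q(b)\,|\psi(g(x),b)|}{|\Omega|\,Z(g)}.$$

Every $\ell$-cylinder intersection has the form $\chi_k(x)\chi(x,b)$ with $\chi_k$ taking values in $\{0,1\}$ and $\chi\in\mathcal C$. By (W1), its correlation with $A\circ g$ under $\nu$ is $\mathbb E_{\mathbf x}[\chi_k(\mathbf x)H_\chi(\mathbf x,g(\mathbf x))]/Z(g)$. Therefore

$$\mathrm{Disc}_\ell(A\circ g)\le\Phi(g)/Z(g).$$

Choose the values $\mathbf g(x)$ independently from $p$. Then $\mathbb E\,Z(\mathbf g)=1$, so some $g$ with $Z(g)>0$ has $\Phi(g)/Z(g)\le\mathbb E\,\Phi(\mathbf g)$. It suffices to prove that $\mathbb E\,\Phi(\mathbf g)\lesssim\varepsilon$.

For each $g$, fix a maximizer $\chi_g$ in the definition of $\Phi(g)$. We will show that

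$$\Pr_{\mathbf g,\mathbf x}\big[|H_{\chi_{\mathbf g}}(\mathbf x,\mathbf g(\mathbf x))|>3\lambda\big]\lesssim(\varepsilon/\lambda)^{3/2}\qquad\text{for all }\lambda\ge\varepsilon.\tag{4.2}$$

Integrating this tail bound gives

$$\mathbb E\,\Phi(\mathbf g)\lesssim\varepsilon+\int_\varepsilon^\infty(\varepsilon/\lambda)^{3/2}\,d\lambda=3\varepsilon,$$

as required. By (4.1), the left side of (4.2) vanishes for $\lambda>\sqrt V$. So fix $\lambda$ with $\varepsilon\le\lambda\le\sqrt V$.

**Sampling columns.** Let $L$ be the least odd integer with $L\ge\sqrt{\lambda/\varepsilon}$, and let $s=\lceil16V/\lambda^2\rceil$. Then $L\le3\sqrt{\lambda/\varepsilon}$ and $s\le17V/\lambda^2$. Draw an array $\mathbf B=(\mathbf b_{ij})_{i\in[L],j\in[s]}$ of independent samples from $q$, independently of $\mathbf g$ and $\mathbf x$. Define

$$H^{\mathbf B}_\chi(x,a)=\operatorname*{median}_{i\in[L]}\ \frac1s\sum_{j=1}^s\psi(a,\mathbf b_{ij})\chi(x,\mathbf b_{ij}).$$

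By (W3) and Chebyshev's inequality, each of the $L$ averages is more than $\lambda$ away from $H_\chi(x,a)$ with probability at most $1/16$. The median can be that far away only if more than half of the averages are. Hence, for all fixed $\chi,x,a$,

$$\Pr_{\mathbf B}\big[|H^{\mathbf B}_\chi(x,a)-H_\chi(x,a)|>\lambda\big]\le2^L16^{-L/2}=2^{-L}.\tag{4.3}$$

Let $T^B_\chi(x,a)$ be the indicator of the event $|H^B_\chi(x,a)|>2\lambda$. By (4.1) and (4.3), for all fixed $\chi$ and $x$,

$$\mathbb E_{\mathbf B,\mathbf a}\,T^{\mathbf B}_\chi(x,\mathbf a)\le\sigma^2/\lambda^2+2^{-L}.\tag{4.4}$$

**Counting restrictions.** Fix $B$. The function $T^B_\chi$ depends only on the restriction of $\chi$ to the sampled columns. There, a cylinder is specified by one of $k-1$ directions and a table of at most $LsN^{k-2}$ bits. After padding with constant cylinders, $\chi$ has exactly $\ell$ factors. Since $k-1\le N^{k-2}$, the family $\mathcal T=\{T^B_\chi:\chi\in\mathcal C\}$ satisfies

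$$|\mathcal T|\le\big((k-1)\,2^{LsN^{k-2}}\big)^\ell\le\exp\big(2\ell LsN^{k-2}\big).$$

For $T\in\mathcal T$, put

$$Y_T(g)=\sum_{x\in\Omega}\big(T(x,g(x))-2\,\mathbb E_{\mathbf a}T(x,\mathbf a)\big).$$

A $\{0,1\}$-valued variable $\boldsymbol\xi$ with mean $\mu$ satisfies $\mathbb E\,e^{\boldsymbol\xi}=1+(e-1)\mu\le e^{2\mu}$. The values of $\mathbf g$ are independent, so $\mathbb E\exp(Y_T(\mathbf g))\le1$. By Jensen's inequality,

$$\mathbb E\max_{T\in\mathcal T}Y_T(\mathbf g)\le\ln\sum_{T\in\mathcal T}\mathbb E\exp(Y_T(\mathbf g))\le\ln|\mathcal T|.$$

In particular, this bounds the expectation for the choice $T=T^B_{\chi_{\mathbf g}}$. Dividing by $|\Omega|=N^{k-1}$ and averaging over $\mathbf B$, we obtain

$$\mathbb E\,T^{\mathbf B}_{\chi_{\mathbf g}}(\mathbf x,\mathbf g(\mathbf x))\le2\,\mathbb E\,T^{\mathbf B}_{\chi_{\mathbf g}}(\mathbf x,\mathbf a)+\frac{2\ell Ls}N,\tag{4.5}$$

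where $\mathbf a\sim p$ is independent of the other variables.

**Combining the estimates.** The maximizer $\chi_{\mathbf g}$ depends only on $\mathbf g$. So (4.3) and (4.4) apply after conditioning on $\mathbf g$ and $\mathbf x$. By (4.3), the left side of (4.2) is at most $2^{-L}$ plus the left side of (4.5). By (4.4), and since $\ell s/N\le17\varepsilon^2/\lambda^2$, it is therefore at most

$$3\cdot2^{-L}+\frac{2\sigma^2}{\lambda^2}+\frac{34L\varepsilon^2}{\lambda^2}.$$

Finally, $2^{-L}\lesssim L^{-3}\le(\varepsilon/\lambda)^{3/2}$, while $\sigma\le\varepsilon\le\lambda$ and $L\le3\sqrt{\lambda/\varepsilon}$. This proves (4.2). $\square$

### 4.2 Witnesses for arbitrary matrices

*Proof of Lemma 4.2.* Let $\nu$ attain $\mathrm{Disc}(A)$, and put $\Psi(a,b)=\nu(a,b)A(a,b)$. A pair of sign vectors splits the matrix into four rectangles, so $\|\Psi\|_{\infty\to1}\le4\,\mathrm{Disc}(A)$.

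Let $p_0,q$ be the distributions given by (2.2). That inequality forces $\Psi(a,b)=0$ whenever $p_0(a)q(b)=0$. Define $\psi_0(a,b)=\Psi(a,b)/(p_0(a)q(b))$, with $0/0=0$. Then $(p_0,q,\psi_0)$ satisfies (W1), and it satisfies (W2) with $\sigma_0=8\,\mathrm{Disc}(A)$.

To obtain (W3), we give more weight to the rows of large norm. Put

$$v(a)=\mathbb E_{\mathbf b}\,\psi_0(a,\mathbf b)^2,\qquad\bar v=\sum_ap_0(a)v(a)>0.$$

The number $\bar v$ is the squared Hilbert–Schmidt norm of the operator $L^2(q)\to L^2(p_0)$ with kernel $\psi_0$. This operator has rank at most $|\mathcal B|$ and norm at most $\sigma_0$, so $\bar v\le|\mathcal B|\sigma_0^2$. Set

$$r(a)=\tfrac12\big(1+v(a)/\bar v\big),\qquad p(a)=r(a)p_0(a),\qquad\psi(a,b)=\psi_0(a,b)/r(a).$$

Then $p$ is a distribution and (W1) is preserved. Since $r\ge1/2$, condition (W2) holds with $\sigma=\sqrt2\,\sigma_0\le12\,\mathrm{Disc}(A)$. Since $r(a)^2\ge v(a)/\bar v$, every row satisfies $\mathbb E_{\mathbf b}\,\psi(a,\mathbf b)^2\le\bar v\le|\mathcal B|\sigma^2$. $\square$

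### 4.3 A witness for half-planes

*Proof of Lemma 4.3.* Let $h:\mathbb Z\to\mathbb R$ equal $1$ on $\{1,\dots,m\}$, equal $-1$ on $\{1-m,\dots,0\}$, and vanish elsewhere. Define

$$\psi\big((u,z),(v,w)\big)=2m\,h(uv-z-w).$$

Its nonzero entries agree in sign with $P_m$. For given $u,z,v$, all $2m$ integers $w$ with $h(uv-z-w)\ne0$ lie in $\{1-2m^2,\dots,2m^2\}$. So exactly a $1/(2m)$ fraction of each row is nonzero. Each row thus has mean absolute value 1 and mean square $2m$, which gives (W1) and (W3).

For (W2), take real functions $\phi$ on $\mathcal A_m$ and $\phi'$ on $\mathcal B_m$. Extend $\phi_u=\phi(u,\cdot)$ and $\phi'_v=\phi'(v,\cdot)$ by zero to $\mathbb Z$. Fourier inversion gives

$$\sum_{u,z,v,w}h(uv-z-w)\phi(u,z)\phi'(v,w)=\int_{-1/2}^{1/2}\widehat h(\theta)\sum_{u,v\in[m]}e(\theta uv)\,\widehat{\phi_u}(\theta)\,\widehat{\phi'_v}(\theta)\,d\theta.$$

Let $E_\theta=(e(\theta uv))_{u,v\in[m]}$, and let $K=\sup_\theta|\widehat h(\theta)|\,\|E_\theta\|$, where $\|\cdot\|$ is the operator norm. By Cauchy–Schwarz and Parseval, the sum above is at most $K\|\phi\|_{\ell^2}\|\phi'\|_{\ell^2}$ in absolute value.

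We now bound $K$. We have $\widehat h(0)=0$. For $0<|\theta|\le1/2$, put $\tau=m|\theta|$. Summing the geometric series gives

$$|\widehat h(\theta)|=\frac{2\sin^2(\pi m\theta)}{|\sin\pi\theta|}\le\frac{m\sin^2(\pi\tau)}{\tau}.$$

Split $[m]$ into at most $1+2\tau$ intervals, each containing at most $\lfloor1/|\theta|\rfloor$ integers. As $v$ runs over one interval, the points $\theta v$ are $|\theta|$-separated modulo 1. Applying (2.3) to each interval gives

$$\|E_\theta\|^2\le(1+2\tau)\big(m+|\theta|^{-1}\big)\le\frac{2m(1+\tau)^2}{\tau}.$$

Using $\sin^2(\pi\tau)\le\min(1,\pi^2\tau^2)$, we conclude that

$$K\le m^{3/2}\sup_{\tau>0}\frac{\sqrt2\,(1+\tau)\sin^2(\pi\tau)}{\tau^{3/2}}\le2\sqrt2\,\pi^2m^{3/2}\le28m^{3/2}.$$

Passing to the uniform distributions, (W2) holds with $\sigma=2mK/\sqrt{|\mathcal A_m||\mathcal B_m|}$. Since $|\mathcal A_m|=m^3$ and $|\mathcal B_m|=4m^3$, this is at most $28m^{-1/2}$. $\square$

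## 5 An explicit construction

We now replace the random map by multiplication in a finite field.

*Proof of Theorem 1.3.* Put $t=\lfloor n/2^k\rfloor\ge1$ and $m=2^t$, so that $3t+2\le n$. Identify $\mathcal A_m$ with $\mathbb F_2^{3t}$ by binary encoding. Identify $\{0,1\}^n$ with the field $\mathbb F=\mathbb F_{2^n}$, which can be constructed in deterministic polynomial time [18]. Let $\pi:\mathbb F\to\mathbb F_2^{3t}$ be the projection onto the first $3t$ coordinates, and set

$$g(x_1,\dots,x_{k-1})=\pi(x_1x_2\cdots x_{k-1}).$$

Our function is $P_m\circ g$, with the column $b\in\mathcal B_m$ read from the first $3t+2$ bits of $x_k$. It is computable in polynomial time and has sign-rank at most 3. The remaining bits of $x_k$ only repeat columns, so we ignore them.

Let $\Lambda:\mathbb F\to\mathbb F_2$ be a nonzero linear map. Apply (2.4) with $r=k-1$ to $F(x)=(-1)^{\Lambda(x_1\cdots x_{k-1})}$. The product in (2.4) equals $(-1)^{\Lambda(x_1y)}$, where $y=\prod_{i\ge2}(x_i^0+x_i^1)$. Its mean over $x_1$ vanishes unless $y=0$, which has probability at most $(k-2)2^{-n}$. So every cylinder intersection $\chi$ on $\mathbb F^{k-1}$ satisfies

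$$|\mathbb E[F\chi]|\le\big((k-2)2^{-n}\big)^{1/2^{k-2}}\le2m^{-4}.\tag{5.1}$$

Take $\psi$ from Lemma 4.3. Every row has mean absolute value 1, so $|\psi(g(x),b)|$ is a probability density with respect to the uniform distribution. Let $D$ be the correlation, under this density, of $P_m\circ g$ with a cylinder intersection $\chi_k(x)\chi(x,b)$, where $\chi$ uses the directions $1,\dots,k-1$. Put $\phi_{b,b'}(a)=\psi(a,b)\psi(a,b')$. By Cauchy–Schwarz, with all variables uniform and independent,

$$D^2\le\mathbb E_{\mathbf x}\big(\mathbb E_{\mathbf b}\,\psi(g(\mathbf x),\mathbf b)\chi(\mathbf x,\mathbf b)\big)^2=\mathbb E_{\mathbf b,\mathbf b'}\mathbb E_{\mathbf x}\,\phi_{\mathbf b,\mathbf b'}(g(\mathbf x))\,\chi(\mathbf x,\mathbf b)\chi(\mathbf x,\mathbf b').$$

Expand $\phi_{b,b'}$ in the $m^3$ characters of $\mathbb F_2^{3t}$. By (W2), the constant character contributes

$$\mathbb E_{\mathbf x}\mathbb E_{\mathbf a}\big(\mathbb E_{\mathbf b}\,\psi(\mathbf a,\mathbf b)\chi(\mathbf x,\mathbf b)\big)^2\le28^2/m.$$

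For fixed $b,b'$, the product $\chi(\cdot,b)\chi(\cdot,b')$ is a cylinder intersection on $\mathbb F^{k-1}$. Since $\pi$ is linear and surjective, (5.1) applies to each nonconstant character composed with $g$. By Cauchy–Schwarz and Parseval, the absolute values of the coefficients of $\phi_{b,b'}$ sum to at most $m^{3/2}\|\phi_{b,b'}\|_{L^2}$. Moreover, (W3) gives

$$\mathbb E_{\mathbf b,\mathbf b'}\|\phi_{\mathbf b,\mathbf b'}\|_{L^2}\le\Big(\mathbb E_{\mathbf a}\big(\mathbb E_{\mathbf b}\,\psi(\mathbf a,\mathbf b)^2\big)^2\Big)^{1/2}\le2m.$$

Altogether,

$$D^2\le\frac{28^2}m+2m^{-4}\cdot m^{3/2}\cdot2m\lesssim\frac1m\lesssim2^{-n/2^k}.$$

Taking square roots proves the theorem. $\square$
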